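# Temporal Metric Distillation Converges When the Quasimetric Is Fitted by Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Metric Distillation (TMD) learns optimal goal-reaching distances by combining a temporal backup with the triangle inequality. That inequality can be imposed in two ways: (1) *path relaxation*, which replaces each distance by the length of a shortest path, and (2) *regression*, which fits a quasimetric model to the backed-up targets. The convergence theorem of Myers, Zheng, Eysenbach and Levine concerns the first, while their algorithm uses the second. For finite processes, we prove a convergence theorem that covers both. It gives a geometric rate for every positive weighting of the data, for a family of losses that includes TMD's own, and for quasimetric classes with additional sharing or smoothness constraints. This holds although regression onto quasimetrics is not monotone, can expand the sup norm, and acts on a class that is not closed under the backup. We also prove convergence from arbitrary initializations, stability under approximation error, and almost sure convergence of projected stochastic gradient steps when the contrastive loss is annealed. Examples show that convexity of the class is not enough, and that the exponent in our rate has the right order.

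## 1 Introduction

Temporal distances give goal-conditioned reinforcement learning (RL) a geometry. The optimal distance satisfies the triangle inequality even under stochastic dynamics [2], so one can search for it among quasimetrics. A guarantee for such a search should do two things: *(i)* identify the limit as the optimal distance when the data are off-policy, and *(ii)* describe the update that is used to fit the model.

The main theorem of Myers et al. [1] does the first. It states that

$$(\mathcal P_*\circ\mathcal T\circ\mathcal I)^n\,\mathcal C(\pi)\longrightarrow d^*$$

pointwise. Here $\mathcal C(\pi)$ is the exact contrastive distance of a policy with full coverage, $\mathcal I$ and $\mathcal T$ enforce two invariances, and $\mathcal P_*$ is shortest-path closure. Their implementation does not compute $\mathcal P_*$. It minimizes a weighted loss over a quasimetric architecture.

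The two operations behave differently. When the targets violate a triangle inequality, path relaxation lowers the long side. Regression also *raises the two short sides*, by amounts that depend on the data distribution. It can therefore spoil distances that were already correct and feed the new errors into the next backup. For general model classes, this feedback makes off-policy learning diverge [9, 10].

This paper shows that quasimetric regression does not diverge. The reason is a closure property: if $d\ge b$ are quasimetrics and $h\ge0$, then $\min(d,b+h)$ is a quasimetric. Comparing the fitted distance with these truncations shows that regression keeps a fixed fraction of the progress made by the backup at every entry.

Our main result, Theorem 3, replaces $\mathcal P_*$ by a general regression operator and gives an explicit rate. On finite processes, the theorem of [1] is the special case in which overestimating a target has infinite cost. Theorem 4 removes the assumptions that the initialization lies above $d^*$, that the fit is exact, and that the class contains $d^*$. Theorem 5 replaces exact expectations by single sampled transitions, and justifies in that setting the annealing schedule suggested in [1].

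## 2 Related Work

Our analysis connects temporal distance learning with the stability theory of approximate dynamic programming.

### 2.1 Temporal Distances

Kaelbling [4] used the triangle inequality to learn goal-reaching values. Later methods build it into the architecture [5, 6], and the successor distance of [2] makes it available under stochastic dynamics. Path relaxation was used to model such architectures in [3].

The closest work is [1], whose operators and losses we use. Multistep quasimetric estimation [7] has a tabular policy-improvement guarantee, in which an unconstrained fit is followed by path relaxation. Chowdhury et al. [8] identify the biased fixed point of purely transitive updates under stochastic dynamics, and correct the update with a temporal-difference target. To our knowledge, no earlier result establishes convergence of bootstrapped regression onto quasimetrics. The regression problem itself is known as metric nearness, and its decrease-only version is the shortest-path problem [16].

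### 2.2 Offline Reinforcement Learning

Fitted value iteration can diverge even when a linear class contains the true value function [9, 10]. The classical positive results assume a fit that is nonexpansive in the sup norm [11], on-policy sampling [12], or a class that is nearly closed under the backup [13]. None of these conditions holds here (Section 5).

Closest in spirit are convergence results for Q-learning and approximate dynamic programming with projections that enforce monotonicity [14, 15]. Those constraints compare two entries, and least-squares projection onto them preserves order. A triangle inequality involves three entries, and order preservation fails.

We adapt three known proof devices: testing a variational inequality against truncations [17], geometrically weighted sums of sorted coordinates as Lyapunov functions [18], and comparison of stochastic approximation with its mean dynamics [19].

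## 3 Fitted Temporal Metric Distillation

This section defines the iteration with exact expectations and states its guarantees. Section 4 relates it to the TMD losses and treats sampled updates.

### 3.1 Notation

Consider a controlled Markov process with finite state space $\mathcal S$, finite action space $\mathcal A$, dynamics $P(s'\mid s,a)$ and discount $\gamma\in(0,1)$. Put $\lambda=\log(1/\gamma)$. We assume that every state is reachable from every other. This is the condition for the optimal distance to be real-valued, as distances are in [1].

Let $\mathcal X=\mathcal S\cup(\mathcal S\times\mathcal A)$. A *distance* is a function $d:\mathcal X^2\to[0,\infty)$ that vanishes on the diagonal. We write $d_i$ for its entry at $i\in\mathcal X^2$. Inequalities, maxima and minima of distances are entrywise.

The set $\mathcal Q$ of *quasimetrics* consists of the distances satisfying the triangle inequality. The subset $\mathcal Q_{\mathcal I}$ consists of those that are also *action invariant*, meaning $d(s,(s,a))=0$.

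The entries in $U_0=(\mathcal S\times\mathcal A)\times\mathcal S$ play the role of a Q-function. The restriction $q$ of any $d\in\mathcal Q_{\mathcal I}$ to $U_0$ satisfies

$$q\ge0,\qquad q(x,g)\le q(x,w)+q((w,a),g). \tag{1}$$

Conversely, suppose $q$ satisfies (1). Take shortest paths in the graph with edges $s\to(s,a)$ of length $0$ and $x\to g$ of length $q(x,g)$. This gives the largest extension $\bar q\in\mathcal Q_{\mathcal I}$ of $q$, and

$$\bar q(s,g)=\min_a q((s,a),g)\qquad(s\ne g). \tag{2}$$

### 3.2 Operators

Following [1], the operator $\mathcal I$ sets the entries $(s,(s,a))$ to zero. The operator $\mathcal T$ sets

$$\mathcal Td(x,y)=\lambda-\log\sum_{s'}P(s'\mid x)\exp(-d(s',y))\qquad(x\in\mathcal S\times\mathcal A,\ y\ne x).$$

Both leave all other entries unchanged. The closure $\mathcal P_*t$ is the largest quasimetric below $t$, with waypoints ranging over $\mathcal X$.

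We allow the model class to carry more structure than the triangle inequality. An *additive constraint* has the form

$$d_i\le c+\sum_j n_jd_j,\qquad c\ge0,\quad n_j\in\{0,1,2,\dots\}. \tag{3}$$

The triangle inequality, action invariance and the zero diagonal are all of this form. An *additive class* $\mathcal F$ is a subset of $\mathcal Q_{\mathcal I}$ defined by finitely many further additive constraints. The basic example is $\mathcal Q_{\mathcal I}$ itself. Further constraints can tie entries together, as in aggregation or symmetry, impose Lipschitz conditions $d_i\le c+d_j$, or cap the distances.

Fix a set $U\supseteq U_0$ of supervised entries, with positive weights $(\mu_i)_{i\in U}$ summing to one. Let $\ell$ be a differentiable, strictly convex loss with $\ell'(0)=0$ and, for some $\Lambda>0$,

$$\ell'(u)\ge u\quad(u\le0),\qquad \ell'(u)\ge\Lambda u\quad(u\ge0). \tag{4}$$

The squared loss $u^2/2$ and TMD's loss $\exp(u)-u-1$ both satisfy (4) with $\Lambda=1$. For a target $t\ge0$, the *regression operator* is

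$$\mathcal Rt=\text{the largest minimizer over }d\in\mathcal F\text{ of }\ \sum_{i\in U}\mu_i\,\ell(d_i-t_i). \tag{5}$$

All minimizers agree on $U$, so taking the largest only determines the unsupervised entries.

We also allow $\Lambda=\infty$, which forbids $d_i>t_i$. In that case $\mathcal Rt$ is the largest element of $\mathcal F$ that lies below $t$ on $U$. If moreover $\mathcal F=\mathcal Q_{\mathcal I}$ and $U=\mathcal X^2$, then $\mathcal R\circ\mathcal T\circ\mathcal I=\mathcal P_*\circ\mathcal T\circ\mathcal I$.

### 3.3 Properties of regression

Let $\mu_{\min}=\min_{i\in U}\mu_i$ and

$$\theta=1-(1+\Lambda\mu_{\min})^{-1/2}\in(0,1].$$

Regression can enlarge the difference between two targets. It is nevertheless well behaved relative to any member of the class that lies below the target.

**Lemma 1.** *The operator $\mathcal R$ is well defined on every additive class $\mathcal F$. Suppose $b\in\mathcal F$ and $b\le t$ on $U$. Then $\mathcal Rt\ge b$, and for every $i\in U$,*

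$$(\mathcal Rt-b)_i\le\theta\,(t-b)_i+(1-\theta)\max_{j\in U}(t-b)_j. \tag{6}$$

### 3.4 The optimal successor distance

Let $\tau_g$ be the hitting time of $g$. The optimal successor distance is

$$d^*(s,g)=-\log\max_\pi\mathbb E^\pi_s[\gamma^{\tau_g}],\qquad d^*((s,a),g)=\lambda-\log\sum_{s'}P(s'\mid s,a)\exp(-d^*(s',g)),$$

with $d^*(x,(g,a))=d^*(x,g)$ off the diagonal. The entry $d^*((g,a),g)$ measures the return to $g$, which is the convention forced by $\mathcal Td^*=d^*$.

Bellman's equation gives $d^*(s,g)=\min_a d^*((s,a),g)$ for $s\ne g$. Every entry of $d^*$ is either zero or at least $\lambda$, and all entries in $U_0$ are at least $\lambda$. Put

$$D=\|d^*\|_\infty,\qquad L=\lceil D/\lambda\rceil.$$

Thus $L$ is the diameter measured in time steps.

**Lemma 2.** *We have $d^*\in\mathcal Q_{\mathcal I}$. There is a nonnegative matrix $M$, indexed by $U_0$, with $M\mathbf 1\le\mathbf 1$ and $\sum_{k\ge0}M^k\mathbf 1\le L\mathbf 1$, for which the following holds. Let $d\in\mathcal Q_{\mathcal I}$, and let $e$ be the restriction of $d-d^*$ to $U_0$.*

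*(a) No entry of $d-d^*$ exceeds $\|e_+\|_\infty$.*

*(b) $\mathcal Td-d^*\le Me$ on $U_0$.*

*(c) If $d\ge(1-\epsilon)d^*$ with $\epsilon\in[0,1]$, then $\mathcal Td\ge(1-\epsilon+\epsilon/L)d^*$ on $U_0$.*

Lemmas 1 and 2 are proved in Appendix B.

### 3.5 Convergence to the optimal successor distance

Define the rate

$$\nu=\frac{\theta^{2L}}{4L}.$$

**Theorem 3.** *Let $\mathcal F$ be an additive class containing $d^*$. Take any $U\supseteq U_0$, any positive weights, and any loss as in Section 3.2. For every distance $d_0\ge d^*$, the iterates $d_n=(\mathcal R\circ\mathcal T\circ\mathcal I)^nd_0$ satisfy $d_n\ge d^*$ and*

$$\|d_n-d^*\|_\infty\le2\exp(-\nu n)\,\|d_0-d^*\|_\infty.$$

The iteration reads only the state rows $d_0(s,\cdot)$ of the initialization, and those of $\mathcal C(\pi)$ lie above $d^*$. Taking $\Lambda=\infty$, $\mathcal F=\mathcal Q_{\mathcal I}$ and $U=\mathcal X^2$ therefore recovers the convergence theorem of [1, Section 3.5] for finite processes. For finite $\Lambda$, the weights need have no relation to the dynamics or to an optimal policy.

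The condition $d_0\ge d^*$ matters for the iteration in [1]. None of $\mathcal P_*$, $\mathcal T$ and $\mathcal I$ can raise an entry $d(s,g)$, so an underestimate is permanent. Regression on $U_0$ can repair underestimates.

**Theorem 4.** *Let $U=U_0$ and $\eta\ge0$. Let $\mathcal F$ be an additive class containing some $f$ with $\|f-d^*\|_\infty\le\eta$. Let $d_0,d_1,\dots$ be any sequence in $\mathcal Q_{\mathcal I}$ with $\|d_{n+1}-\mathcal R\mathcal Td_n\|_\infty\le\eta$. Then*

$$\|d_n-d^*\|_\infty\le\bigl(2\|d_0-d^*\|_\infty+5LD\bigr)\exp(-\nu n)+\frac{6L^2}{\nu}\,\eta.$$

*In particular, when $\eta=0$ the iteration converges to $d^*$ from every initialization.*

In both theorems, the weights and the loss may change adaptively between iterations. The proofs need only a common lower bound $\theta$.

The rate becomes polynomial when overestimates are penalized heavily enough. If $\Lambda\ge16L^2/\mu_{\min}$, then $\theta\ge1-1/(4L)$ and $\nu\ge1/(8L)$. This asymmetry applies to the averaged target $\mathcal Td$, not to individual sampled targets.

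To prove the theorems, we combine Lemma 1 with Lemma 2(b). The error at an entry is then bounded by a random walk. With probability $\theta$ the walk takes a step of $M$ toward the goal, and otherwise it jumps to the worst entry. It reaches the goal, where the error is zero, within $2L$ steps with probability at least $\theta^{2L}/2$. The proofs are in Appendix A.

## 4 Implementing Fitted TMD

### 4.1 The Invariance Losses

The temporal loss of [1] uses the divergence $D_T(z,z')=\exp(z-z')-z$. Draw $(x,g)\sim\mu$ on $U_0$ and then $s'\sim P(\cdot\mid x)$. With a frozen distance $d'$ and $t=\mathcal Td'$,

$$\mathbb E_{s'}D_T\bigl(d(x,g),\lambda+d'(s',g)\bigr)=\exp\bigl(d(x,g)-t(x,g)\bigr)-d(x,g).$$

Up to a term independent of $d$, this is the loss in (5) with $\ell(u)=\exp(u)-u-1$.

The architecture of [1] represents all of $\mathcal Q$ once its components have $|\mathcal X|$ coordinates, because $d(x,y)=\max_z(d(x,z)-d(y,z))_+$.

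Action invariance can be imposed by a penalty, as in [1]. Add $\sigma(d)=\sum_{s,a}d(s,(s,a))$ to the loss with any weight larger than $1$, and minimize over $\mathcal Q$. A shortest path uses each edge at most once, so

$$d-\sigma(d)\le\mathcal P_*\mathcal Id\le d.$$

Since $\ell'\ge-1$, replacing $d$ by $\mathcal P_*\mathcal Id$ raises the temporal loss by at most $\sigma(d)$, and it removes the penalty. Every minimizer is therefore action invariant. Hence Theorems 3 and 4 apply to repeated minimization of the two invariance losses, with ties resolved as in (5).

### 4.2 Stochastic Gradient Updates

Let $\mathcal K\subseteq[0,B]^{U_0}$ be defined by (1), the cap $B$, and possibly finitely many further additive constraints on the entries in $U_0$. Assume that $\mathcal K$ contains the restriction $q^*$ of $d^*$.

At step $n$, draw a fresh entry $i=(x,g)\sim\mu$ and a successor $s'\sim P(\cdot\mid x)$. Update

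$$q_{n+1}=\operatorname{proj}_{\mathcal K}\Bigl[q_n-\alpha_n\Bigl(\bigl(\exp(q_n(x,g)-\lambda-\bar q_n(s',g))-1\bigr)\mathbf 1_i+\zeta_n^{-1}G_n\Bigr)\Bigr]. \tag{7}$$

The projection is Euclidean. The first term is the gradient of $D_T$ with the target held fixed. The vector $G_n$ is arbitrary subject to $\|G_n\|_2\le2$, and may depend on the current sample. This includes the gradient of the batch-averaged contrastive loss

$$\frac1N\sum_{k=1}^N\Bigl[q(x_k,g_k)+\log\sum_{j=1}^N\exp(-q(x_j,g_k))\Bigr].$$

The step sizes $\alpha_n>0$ and the invariance weights $\zeta_n\ge1$ are deterministic.

**Theorem 5.** *There are positive constants $C,c,\alpha_*$, depending only on the process, $\mu$ and $\mathcal K$, such that the following hold for every $q_0\in\mathcal K$.*

*(a) If $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then almost surely*

$$\limsup_n\|q_n-q^*\|_2\le C\limsup_n\zeta_n^{-1}.$$

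*In particular, $q_n\to q^*$ almost surely whenever $\zeta_n\to\infty$.*

*(b) If $\alpha_n=\alpha\le\alpha_*$ and $\zeta_n=\zeta$, then*

$$\mathbb E\|q_n-q^*\|_2\le C\bigl(\exp(-c\alpha n)+\sqrt\alpha+\zeta^{-1}\bigr).$$

The contrastive term may thus be annealed at any speed, and keeping it fixed costs $O(1/\zeta)$. Under annealing, the greedy policy is almost surely optimal for every goal after finitely many steps, because there are finitely many action gaps. The proof is in Appendix C.

## 5 Examples

Consider two states $0,1$ and a single action that swaps them. Write $x_0,x_1$ for the state-action pairs. Order the entries of $U_0$ as

$$(x_0,1),\ (x_1,0),\ (x_1,1),\ (x_0,0),$$

so that $q^*=(\lambda,\lambda,2\lambda,2\lambda)$. In terms of $e=q-q^*$, the nontrivial triangle inequalities are $e_3,e_4\le e_1+e_2$. The backup sends $e$ to $(0,0,e_1,e_2)$.

The feasible error $(1,0,0,0)$ is sent to an infeasible one, so the class is not closed under the backup. With equal weights and $0<\epsilon\le\lambda$, least squares sends the target error $(\epsilon,-\epsilon,\epsilon,0)$ to $\frac\epsilon3(4,-2,2,0)$, so regression expands the sup norm. It fixes the larger target $(\epsilon,0,\epsilon,0)$, so it does not preserve order.

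The next result shows the limits of Theorem 3.

**Proposition 6.** *Use the squared loss and $U=U_0$. In each case below, the stated behavior occurs for some weights and some $d_0\ge d^*$ with $d_0\ne d^*$.*

*(a) On the two-state process, the iteration diverges for a closed convex class $\mathcal F\subset\mathcal Q_{\mathcal I}$ that contains $d^*$.*

*(b) On the same process with $\mathcal F=\mathcal Q_{\mathcal I}$ and any $\mu_{\min}\le1/16$,*

$$\|d_n-d^*\|_\infty\ge(1-6\mu_{\min})^n\|d_0-d^*\|_\infty.$$

*(c) Let $J\ge1$ and $\mu_{\min}\le1/(4(2J+1)^2)$. There is a process with $2J+1$ states, two actions and $L\le2J+1$, and an additive class containing $d^*$, for which the error is at least half its initial value for all $n\le\frac12\mu_{\min}^{-J/2}$.*

Part (a) adapts the counterexample of [10]. It shows that additivity cannot be replaced by convexity. For the squared loss, Theorem 3 halves the error in $O(L(4/\mu_{\min})^{2L})$ iterations. Part (c) shows that an exponent linear in $L$ is necessary over additive classes. The proof is in Appendix D.

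## 6 Discussion

The convergence of TMD does not depend on modeling the architecture by shortest-path closure. It survives weighted regression with any positive weights. When the state rows are completed by (2), it also survives arbitrary initialization and sampling noise, and degrades linearly with approximation error. The properties responsible are closure under maxima and under truncation of errors, which all additive classes share.

### 6.1 Limitations and Future Work

Our results concern finite processes, whereas [1] phrases its theorem for compact spaces. We do not analyze gradient descent on network weights: Theorem 4 assumes an approximate solution of the regression, and Theorem 5 takes projected steps on the distance table. We also require the goal in the temporal loss to be independent of the sampled successor given the state-action pair, which excludes uncorrected hindsight goals.

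The constants for symmetric losses can be exponentially large. Proposition 6(c) shows that this is unavoidable for general additive classes. Whether $\mathcal Q_{\mathcal I}$ itself admits a rate polynomial in $L$ and $1/\mu_{\min}$ remains open.

## References

[1] V. Myers, B. C. Zheng, B. Eysenbach, S. Levine. Offline goal-conditioned reinforcement learning with quasimetric representations. NeurIPS, 2025. arXiv:2509.20478.

[2] V. Myers, C. Zheng, A. Dragan, S. Levine, B. Eysenbach. Learning temporal distances: Contrastive successor features can provide a metric structure for decision-making. ICML, 2024.

[3] V. Myers, C. Ji, B. Eysenbach. Horizon generalization in reinforcement learning. ICLR, 2025.

[4] L. P. Kaelbling. Learning to achieve goals. IJCAI, 1993.

[5] B. Liu, Y. Feng, Q. Liu, P. Stone. Metric residual networks for sample efficient goal-conditioned reinforcement learning. AAAI, 2023.

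[6] T. Wang, A. Torralba, P. Isola, A. Zhang. Optimal goal-reaching reinforcement learning via quasimetric learning. ICML, 2023.

[7] B. C. Zheng, V. Myers, B. Eysenbach, S. Levine. Multistep quasimetric learning for scalable goal-conditioned reinforcement learning. arXiv:2511.07730.

[8] A. M. Chowdhury, M. S. I. Chowdhury, S. E. Arman, M. M. Hasan. GTRL: Grounding divide-and-conquer value learning with temporal differences. arXiv:2609.33259.

[9] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[10] J. N. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[11] G. J. Gordon. Stable function approximation in dynamic programming. ICML, 1995.

[12] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

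[13] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

[14] S. Kunnumkal, H. Topaloglu. Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm. *INFORMS Journal on Computing*, 2008.

[15] D. R. Jiang, W. B. Powell. An approximate dynamic programming algorithm for monotone value functions. *Operations Research*, 2015.

[16] J. Brickell, I. S. Dhillon, S. Sra, J. A. Tropp. The metric nearness problem. *SIAM Journal on Matrix Analysis and Applications*, 2008.

[17] D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[18] J. M. Hendrickx, J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 2013.

[19] H. J. Kushner, G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

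## A Analysis of Fitted TMD

For nonnegative vectors on $U_0$, define

$$\mathcal He=\theta Me+(1-\theta)\|e\|_\infty\mathbf 1.$$

This map is monotone, subadditive and positively homogeneous, and $\mathcal H\mathbf 1\le\mathbf 1$. We claim that

$$\mathcal H^k\mathbf 1\le\mathbf 1-\theta^k(\mathbf 1-M^k\mathbf 1).$$

The claim holds for $k=0$. If it holds for $k$, then

$$\mathcal H^{k+1}\mathbf 1\le\mathbf 1-\theta(\mathbf 1-M\mathbf 1)-\theta^{k+1}(M\mathbf 1-M^{k+1}\mathbf 1)\le\mathbf 1-\theta^{k+1}(\mathbf 1-M^{k+1}\mathbf 1).$$

The vectors $M^k\mathbf 1$ are nonincreasing in $k$ and sum to at most $L\mathbf 1$, so $M^{2L}\mathbf 1\le\frac12\mathbf 1$. Hence $\mathcal H^{2L}\mathbf 1\le(1-2L\nu)\mathbf 1$. Set $\varphi_n=(1-2L\nu)^{\lfloor n/(2L)\rfloor}$. Since $2L\nu\le\frac12$ and $\lfloor n/(2L)\rfloor\ge(n+1)/(2L)-1$,

$$\mathcal H^n\mathbf 1\le\varphi_n\mathbf 1,\qquad \varphi_n\le2\exp(-\nu(n+1)),\qquad\sum_{n\ge0}\varphi_n=\frac1\nu. \tag{8}$$

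**Proof of Theorem 3.** Write $E_n=\|d_n-d^*\|_\infty$ and $t_n=\mathcal T\mathcal Id_n$. Both $\mathcal T$ and $\mathcal I$ are monotone, are nonexpansive in the sup norm, and fix $d^*$. So $d_n\ge d^*$ implies

$$d^*\le t_n\le d^*+E_n.$$

Lemma 1 with $b=d^*$ then gives $d_{n+1}\ge d^*$, and $d_{n+1}-d^*\le E_n$ on $U$. By Lemma 2(a), $E_{n+1}\le E_n$. By induction these statements hold for all $n$.

For $n\ge1$ we have $d_n\in\mathcal Q_{\mathcal I}$, so $t_n=\mathcal Td_n$. Let $e_n$ be the restriction of $d_n-d^*$ to $U_0$. Lemma 2(a) gives $\|e_n\|_\infty=E_n$. Inequality (6) and Lemma 2(b) give $e_{n+1}\le\mathcal He_n$. By (8),

$$E_n\le\varphi_{n-1}E_1\le2\exp(-\nu n)E_0.\qquad\square$$

**Proof of Theorem 4.** Put $\xi=\eta/\lambda$ and $t_n=\mathcal Td_n$. Let $\epsilon_n$ be the least number in $[0,1]$ with $d_n\ge(1-\epsilon_n)d^*$.

*Underestimates.* Set $c_n=1-(1-1/L)\epsilon_n$ and $b_n=c_nf/(1+\xi)$. The class $\mathcal F$ is convex and contains $0$, so $b_n\in\mathcal F$.

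On $U_0$ we have $f\le(1+\xi)d^*$. Lemma 2(c) therefore gives $b_n\le c_nd^*\le t_n$ there.

Every nonzero entry of $d^*$ is at least $\lambda$, so $f\ge(1-\xi)d^*$ everywhere. Hence $b_n\ge(c_n-2\xi)d^*$. Lemma 1 gives $\mathcal Rt_n\ge b_n$. Accounting for the fitting error in the same way, $d_{n+1}\ge(c_n-3\xi)d^*$. Thus $\epsilon_{n+1}\le(1-1/L)\epsilon_n+3\xi$, and

$$\epsilon_n\le\exp(-n/L)+3L\xi. \tag{9}$$

Since $\xi D\le L\eta$, we obtain $d^*-d_n\le D\exp(-n/L)+3L^2\eta$. This is within the claimed bound.

*Overestimates.* Let $e_n$ be the restriction of $(d_n-d^*)_+$ to $U_0$. On $U_0$ we have $0\le d^*-b_n\le(\epsilon_n+2\xi)D$. So (6) with $b=b_n$ gives

$$(\mathcal Rt_n-d^*)_i\le\theta(t_n-d^*)_i+(1-\theta)\max_{j\in U_0}(t_n-d^*)_j+(\epsilon_n+2\xi)D.$$

By Lemma 2(b), $e_{n+1}\le\mathcal He_n+\delta_n\mathbf 1$, where, by (9),

$$\delta_n=(\epsilon_n+2\xi)D+\eta\le D\exp(-n/L)+6L^2\eta.$$

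Subadditivity of $\mathcal H$ and (8) now give

$$\begin{aligned}\|e_n\|_\infty&\le\varphi_n\|e_0\|_\infty+\sum_{k<n}\varphi_{n-1-k}\,\delta_k\\&\le\exp(-\nu n)\Bigl(2\|e_0\|_\infty+2D\sum_{k\ge0}\exp\bigl(-k(1/L-\nu)\bigr)\Bigr)+\frac{6L^2\eta}\nu.\end{aligned}$$

Because $\nu\le1/(4L)$, the series is at most $1+4L/3\le5L/2$. Lemma 2(a) extends the bound to all entries. $\square$

## B Regression and Quasimetric Distances

**Proof of Lemma 1.** An additive class is closed and convex, and contains $0$. It is closed under maxima, because the right side of (3) is monotone. Within $\mathcal Q_{\mathcal I}$, every entry is bounded by the largest entry in $U_0$.

If $\Lambda=\infty$, the elements of $\mathcal F$ below $t$ on $U$ form a nonempty compact set closed under maxima. The element with the greatest sum of entries is its largest element. It dominates $b$ and satisfies (6) with $\theta=1$.

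Now let $\Lambda<\infty$. The loss is coercive and strictly convex in the entries in $U$. So the minimizers form a nonempty compact set and agree on $U$. This set is closed under maxima and therefore has a largest element $d=\mathcal Rt$.

Since $b\le t$ on $U$, the distance $\max(d,b)\in\mathcal F$ has no greater loss than $d$. It is thus a minimizer, and $d\ge b$. Put

$$e=d-b,\qquad r=t-b,\qquad R=\max_{j\in U}r_j.$$

*Truncations are feasible.* For $h\ge0$, let $d^h=\min(d,b+h)$, so that $b\le d^h\le d$. Consider a constraint (3). If no entry $j$ with $n_j\ge1$ is changed, then $d^h$ satisfies it. Otherwise one such entry equals $b_j+h$, and

$$c+\sum_jn_jd^h_j\ge c+\sum_jn_jb_j+h\ge b_i+h\ge d^h_i.$$

Thus $d^h\in\mathcal F$. First-order optimality in the direction $d^h-d=-(e-h)_+$ gives

$$\sum_{j\in U}\mu_j\,\ell'(e_j-r_j)\,(e_j-h)_+\le0. \tag{10}$$

*The largest error does not grow.* At $h=R$, every nonzero term in (10) is positive. Hence $e\le R$ on $U$.

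*Each entry keeps part of its progress.* For $0\le h\le R$ and $j\in U$, condition (4) gives

$$\ell'(e_j-r_j)(e_j-h)_+\ge-(R-e_j)(e_j-h)_+\ge-\tfrac14(R-h)^2. \tag{11}$$

Inequality (6) is immediate if $e_i\le r_i$, so suppose $e_i>r_i$. Write $y=R-r_i$, $z=R-e_i\in[0,y)$ and $\beta=\Lambda\mu_{\min}$. In (10), take $h=R-w$ with $w\in[z,y]$. Apply (4) to term $i$ and (11) to the other terms. This yields

$$\beta(y-z)(w-z)\le w^2/4.$$

If $z=0$, this fails for small $w>0$. So $z>0$, and there are two cases.

- If $2z\le y$, take $w=2z$. Then $\beta(y-z)\le z$, so $y-z\le y/(1+\beta)$.
- If $2z>y$, take $w=y$. Then $\beta(y-z)^2\le y^2/4$. Also $(y-z)^2\le y^2/4$, so $(1+\beta)(y-z)^2\le y^2$.

In both cases $y-z\le y/\sqrt{1+\beta}$. That is, $e_i-r_i\le(1-\theta)(R-r_i)$, which is (6). $\square$

**Proof of Lemma 2.** Following an optimal policy to $w$ and then an optimal policy to $g$ shows that $d^*(x,g)\le d^*(x,w)+d^*(w,g)$ for $x\in\mathcal X$ and states $w,g$, as in [2]. Let $x,y,z$ be distinct, and let $w,g$ be the state components of $y,z$. Then

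$$d^*(x,z)=d^*(x,g)\le d^*(x,w)+d^*(w,g)\le d^*(x,y)+d^*(y,z).$$

Action invariance holds by definition, so $d^*\in\mathcal Q_{\mathcal I}$.

For $s\ne g$, choose an optimal action $\pi_g(s)$. For $(x,g)\in U_0$, define the Doob transform

$$\widetilde P_g(s'\mid x)=P(s'\mid x)\exp\bigl(d^*(x,g)-\lambda-d^*(s',g)\bigr).$$

This is a probability distribution. Define $M$ by

$$(Me)(x,g)=\sum_{s'\ne g}\widetilde P_g(s'\mid x)\,e\bigl((s',\pi_g(s')),g\bigr).$$

Then $M\mathbf 1\le\mathbf 1$, and

$$(d^*-Md^*)(x,g)=\lambda+\mathrm{KL}\bigl(\widetilde P_g(\cdot\mid x)\,\|\,P(\cdot\mid x)\bigr)\ge\lambda.$$

Applying $M^k$ and summing over $k$ gives $\lambda\sum_kM^k\mathbf 1\le d^*\le\lambda L\mathbf 1$.

(a) For $s\ne g$, action invariance and the triangle inequality give $d(s,g)\le d((s,\pi_g(s)),g)$. Equality holds for $d^*$, so

$$(d-d^*)(s,g)\le e\bigl((s,\pi_g(s)),g\bigr). \tag{12}$$

Similarly, $d(x,(g,a))\le d(x,g)$, with equality for $d^*$ off the diagonal. Diagonal errors vanish. These cases cover all entries outside $U_0$.

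(b) By Jensen's inequality and (12),

$$(\mathcal Td-d^*)(x,g)=-\log\sum_{s'}\widetilde P_g(s'\mid x)\exp\bigl(-(d-d^*)(s',g)\bigr)\le(Me)(x,g).$$

(c) Monotonicity of $\mathcal T$ and concavity of $v\mapsto v^{1-\epsilon}$ give $\mathcal Td\ge\lambda+(1-\epsilon)(d^*-\lambda)$ on $U_0$. Now use $\lambda\ge d^*/L$. $\square$

## C Analysis of Stochastic Gradient Updates

With small steps, the loss allowed by (6) could exceed the progress of a step. We therefore use a potential that the projection cannot increase at all.

For $q\in\mathcal K$, let $Tq$ be the restriction of $\mathcal T\bar q$ to $U_0$. Apart from $G_n$, the mean update direction in (7) is

$$F(q)_i=\mu_i\bigl(1-\exp(q_i-(Tq)_i)\bigr)=\omega_i(q)\,(Tq-q)_i.$$

By the mean value theorem, $\omega_i(q)\in[\omega_-,\omega_+]$, where $\omega_-=\mu_{\min}\exp(-B-\lambda)$ and $\omega_+=\exp(B)$. The map $F$ is Lipschitz on $\mathcal K$.

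Let $m=|U_0|$. Let $n_*\ge2$ bound $\sum_jn_j$ in every constraint defining $\mathcal K$. Set

$$\rho=\min\Bigl\{\frac1{n_*},\frac{\omega_-}{4L\omega_+}\Bigr\},\qquad c_1=\frac{\rho^m\omega_-}{2L},\qquad\alpha_*=\frac1{2\omega_+}.$$

For $e\ge0$ with sorted entries $e_{(1)}\ge\dots\ge e_{(m)}$, define

$$\Phi(e)=\sum_{k=1}^m\rho^ke_{(k)}.$$

This is the largest inner product of $e$ with a permutation of $(\rho,\dots,\rho^m)$. So $\Phi$ is monotone, subadditive and positively homogeneous. It satisfies $\rho\|e\|_\infty\le\Phi(e)\le\|e\|_\infty$.

**Lemma 7.** *If $b\in\mathcal K$, $u\ge b$ and $p=\operatorname{proj}_{\mathcal K}u$, then $p\ge b$ and $\Phi(p-b)\le\Phi(u-b)$.*

*Proof.* The point $\max(p,b)\in\mathcal K$ is no farther from $u$ than $p$ is, so $p\ge b$. Let $e=p-b$.

If $e_i=0$, put $\psi_i=0$. Otherwise, let $\psi_i$ be the average of $\rho^k$ over the ranks $k$ with $e_{(k)}=e_i$. Then $\langle\psi,e\rangle=\Phi(e)$, and $\langle\psi,r\rangle\le\Phi(r)$ for every $r\ge0$. Moreover, $e_j<e_i$ implies $\psi_j\le\rho\psi_i$.

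Suppose a constraint (3) is tight at $p$. Since $b$ satisfies it, $e_i\ge\sum_jn_je_j$. We claim that $\psi_i\ge\sum_jn_j\psi_j$.

- If $e_i=0$, both sides vanish.
- If $e_j=e_i>0$ for some $j$ with $n_j\ge1$, then $n_j=1$ and all other terms vanish. The two sides are equal.
- Otherwise $e_j<e_i$ whenever $n_j\ge1$, so the sum is at most $n_*\rho\psi_i\le\psi_i$.

Also, $\psi_i>0$ implies $p_i>0$. Hence $p-\varepsilon\psi\in\mathcal K$ for small $\varepsilon>0$. The projection inequality gives $\langle\psi,p\rangle\le\langle\psi,u\rangle$. Therefore $\Phi(e)\le\langle\psi,u-b\rangle\le\Phi(u-b)$. $\square$

**Lemma 8.** *Let $\alpha\le\alpha_*$, let $\Omega$ be diagonal with entries in $[\omega_-,\omega_+]$, and put $A=\mathrm{Id}-\alpha\Omega+\alpha\Omega M$. Then $\Phi(Ae)\le(1-c_1\alpha)\Phi(e)$ for every $e\ge0$.*

*Proof.* Write $e$ as a nonnegative combination of the indicators of its upper level sets. The function $\Phi$ is additive on this decomposition and subadditive in general. It therefore suffices to treat $e=\mathbf 1_Z$, where $|Z|=k\ge1$.

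Some $i\in Z$ has $(M\mathbf 1_Z)_i\le1-1/L$. Otherwise $M\mathbf 1_Z\ge v\mathbf 1_Z$ for some $v>1-1/L$, which contradicts $\sum_jM^j\mathbf 1\le L\mathbf 1$.

The entries of $A\mathbf 1_Z$ in $Z$ thus lie in $[\frac12,1]$, and one of them is at most $1-\alpha\omega_-/L$. The entries outside $Z$ are at most $\alpha\omega_+\le\frac12$. Consequently

$$\Phi(A\mathbf 1_Z)\le\Phi(\mathbf 1_Z)-\rho^k\frac{\alpha\omega_-}L+2\rho^{k+1}\alpha\omega_+\le\Phi(\mathbf 1_Z)-c_1\alpha.$$

The claim follows from $\Phi(\mathbf 1_Z)\le1$. $\square$

**Lemma 9.** *There is a constant $C_1$ such that, for any $p_0\in\mathcal K$ and any steps $\alpha_k\le\alpha_*$, the iterates $p_{k+1}=\operatorname{proj}_{\mathcal K}(p_k+\alpha_kF(p_k))$ satisfy*

$$\|p_k-q^*\|_2\le C_1\exp\Bigl(-c_1\sum_{j<k}\alpha_j\Bigr)\|p_0-q^*\|_2.$$

*Proof.* Let $\epsilon_0\in[0,1]$ be least with $p_0\ge(1-\epsilon_0)q^*$. Define

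$$\epsilon_{k+1}=(1-\alpha_k\omega_-/L)\epsilon_k,\qquad b_k=(1-\epsilon_k)q^*\in\mathcal K.$$

With $\Omega_k=\operatorname{diag}\omega(p_k)$, the point being projected is

$$u_k=(\mathrm{Id}-\alpha_k\Omega_k)p_k+\alpha_k\Omega_kTp_k.$$

Suppose $p_k\ge b_k$. The shortest-path extension then satisfies $\bar p_k\ge(1-\epsilon_k)d^*$, so Lemma 2(c) gives $Tp_k\ge b_k+\epsilon_kq^*/L$. Hence $u_k\ge b_{k+1}$, and $p_{k+1}\ge b_{k+1}$ by Lemma 7. By induction, $e_k=p_k-b_k\ge0$ for all $k$.

Lemma 2(b) gives $Tp_k-b_k\le Me_k+\epsilon_kD\mathbf 1$. Using Lemma 7, then $b_{k+1}\ge b_k$, and then Lemma 8,

$$\Phi(e_{k+1})\le\Phi(u_k-b_{k+1})\le\Phi(u_k-b_k)\le(1-c_1\alpha_k)\Phi(e_k)+\alpha_k\omega_+D\epsilon_k.$$

Put $\Psi_k=\Phi(e_k)+(2LD\omega_+/\omega_-)\epsilon_k$. Since $c_1\le\omega_-/(2L)$, we get $\Psi_{k+1}\le(1-c_1\alpha_k)\Psi_k$.

Finally, $\epsilon_0\le\|p_0-q^*\|_\infty/\lambda$, so $\Psi_0$ is at most a constant times $\|p_0-q^*\|_2$. Conversely, $\|p_k-q^*\|_\infty\le\Phi(e_k)/\rho+D\epsilon_k$ is at most a constant times $\Psi_k$. $\square$

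**Proof of Theorem 5.** Write (7) as

$$q_{n+1}=\operatorname{proj}_{\mathcal K}\bigl[q_n+\alpha_n\bigl(F(q_n)+W_n-\zeta_n^{-1}G_n\bigr)\bigr],$$

where $(W_n)$ is a bounded martingale difference sequence.

Choose $\tau>0$ with $C_1\exp(-c_1\tau)\le\frac12$. In case (a), discard finitely many steps so that $\alpha_n\le\alpha_*$. Divide time into consecutive deterministic blocks, each with total step size in $[\tau,\tau+1]$. In each block, run the iteration $p_n$ of Lemma 9 from the value of $q_n$ at the start of that block. Put $\Delta_n=q_n-p_n$.

The projection is nonexpansive in the Euclidean norm, $F$ is Lipschitz, and all update directions are bounded. So within a block, for a constant $C_2$,

$$\|\Delta_{n+1}\|_2^2\le(1+C_2\alpha_n)\|\Delta_n\|_2^2+2\alpha_n\langle\Delta_n,W_n\rangle+4\alpha_n\zeta_n^{-2}+C_2\alpha_n^2. \tag{13}$$

(a) The vector $\Delta_n$ is bounded and is determined before sample $n$ is drawn. Thus $\sum_n\alpha_n\langle\Delta_n,W_n\rangle$ is a martingale bounded in mean square, and it converges almost surely. Its partial sums within block $j$ therefore tend uniformly to zero as $j\to\infty$. The same holds for $\sum_n\alpha_n^2$.

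Let $z=\limsup_n\zeta_n^{-1}$. Summing (13) and applying the discrete Gronwall inequality gives $\|\Delta_n\|_2\le C_3z+o(1)$ throughout block $j$, including its endpoint.

Let $Y_j$ be the value of $\|q_n-q^*\|_2$ at the start of block $j$. Lemma 9 gives

$$Y_{j+1}\le Y_j/2+C_3z+o(1),$$

so $\limsup_jY_j\le2C_3z$. Inside block $j$, the error is at most $C_1Y_j+C_3z+o(1)$. This proves (a).

(b) Taking expectations in (13) removes the martingale term. Gronwall's inequality then gives $\mathbb E\|\Delta_n\|_2\le C_4(\sqrt\alpha+\zeta^{-1})$ in every block. Hence

$$\mathbb EY_{j+1}\le\mathbb EY_j/2+C_4(\sqrt\alpha+\zeta^{-1}).$$

At least $\alpha n/(\tau+1)-1$ blocks are complete by time $n$, and $Y_0\le B\sqrt m$. Iterating this recursion, and bounding the last partial block as in (a), proves (b). $\square$

## D Details of the Examples

**Proof of Proposition 6.** For (a) and (b), give the first entry weight $\mu\le1/16$. Give each other entry weight $\bar\mu=(1-\mu)/3\ge5\mu$.

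(a) Let $f\in\mathcal Q_{\mathcal I}$ be the largest extension of the table $(2,0,1,0)$, and let $\mathcal F=\{d^*+wf:w\ge0\}$. The target error of $d^*+wf$ is $(0,0,2w,0)$. The next parameter $w'$ minimizes $\mu(2w')^2+\bar\mu(w'-2w)^2$, so

$$w'=\frac{2\bar\mu}{\bar\mu+4\mu}\,w\ge\frac{10}9\,w.$$

The iteration diverges from every $w>0$.

(b) Start from the largest extension of the table with error $(1,0,0,0)$. Suppose the current error has $e_1>0$ and $0\le e_2\le e_1/5$. Project its target $(0,0,e_1,e_2)$ onto the single half-space $e'_3\le e'_1+e'_2$. The result is

$$e_1'=\frac{\bar\mu}{\bar\mu+2\mu}\,e_1,\qquad e_2'=\frac\mu{\bar\mu}\,e_1',\qquad e_3'=e_1'+e_2',\qquad e_4'=e_2.$$

Since $e_1'\ge5e_1/7\ge e_4'$, this point satisfies all the constraints and is therefore the regression. It also has $0\le e_2'\le e_1'/5$, so the argument repeats. The factor multiplying $e_1$ is $(1-\mu)/(1+5\mu)\ge1-6\mu$.

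(c) *The process.* Place a state $g$ at level $0$, and two states at each level $1,\dots,J$. The action *down* moves to a uniformly random state one level lower. The action *reset* moves to a uniformly random state at level $J$. At $g$, both actions reset.

A prescribed state other than $g$ can be reached by repeated attempts, each of at most $J$ steps and with success probability $\frac12$. The state $g$ can be reached in at most $J$ steps. Allowing one more step for an initial action, Jensen's inequality gives $L\le2J+1$.

*The triangle inequalities are slack.* From a state-action pair $x$, the optimal time to $g$ is a deterministic number $\tau_x$. Let $w$ be a state at level $k\ge1$. A route through $w$ takes at least $\tau_x$ steps. It takes exactly $\tau_x$ steps only if it is at $w$ at time $\tau_x-k\ge1$, which has probability at most $\frac12$. Hence

$$d^*(x,w)+d^*(w,g)\ge d^*(x,g)+\sigma,\qquad\sigma=\log\frac2{1+\gamma}>0.$$

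It follows that (1) holds for every table whose errors lie in $[0,\sigma]$ for goal $g$ and vanish for all other goals.

*The class and the weights.* For each state $s$ at level $k\ge1$, add the constraint

$$d((s,\text{reset}),g)\le(J+1-k)\lambda+d((s,\text{down}),g).$$

It is additive and is tight at $d^*$.

There are $2(2J+1)^2$ entries in $U_0$. Give each the weight $\mu=\mu_{\min}$, except for the $2J$ reset entries above, which share the remaining weight equally. Each of those has weight $\mu'\ge1/(4J)$. Thus

$$\vartheta=\frac\mu{\mu+\mu'}\le4J\mu\le\sqrt\mu.$$

*The iterates.* Start from the largest extension of the table with error $\sigma$ for goal $g$ and error $0$ for all other goals. Suppose that, for goal $g$, both actions at level $k\ge1$ have error $e_k$, where $0=e_0\le e_1\le\dots\le e_J\le\sigma$. The target errors at level $k$ are $e_{k-1}$ for *down* and $e_J$ for *reset*.

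Regression under the added constraints alone pools these two targets into

$$e_k'=\vartheta e_{k-1}+(1-\vartheta)e_J,$$

and fits all other targets exactly. The result satisfies (1), so it is the regression onto the whole class. It also retains the assumed form.

After $n$ iterations, $e_J/\sigma$ is the survival probability of a walk started at $J$ and absorbed at $0$. The walk moves down with probability $\vartheta$ and otherwise returns to $J$. Absorption requires $J$ consecutive downward moves, so a union bound gives $e_J\ge\sigma(1-n\vartheta^J)$. This is at least $\sigma/2$ for $n\le\frac12\mu^{-J/2}$. $\square$
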